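# A Two-Hash Proof of the Lower Bound for Source-Channel Secrecy with Causal Disclosure

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short, self-contained proof is given of the main theorem of Schieler, Song, Cuff and Poor. The theorem concerns lossless transmission of a finite memoryless source over a finite memoryless wiretap channel, and it lower bounds the distortion that can be forced on an eavesdropper who learns past source symbols. Its time fraction $\alpha$ is capped at one, as it must be. The proof hashes two pairs of i.i.d. sequences and conditions on the results. The two rate conditions and the value of $\alpha$ each come from one comparison of conditional entropies. When the source entropy is strictly below the legitimate receiver's capacity, a variant of the argument also achieves those authors' upper bound.

## I. Introduction

A transmitter (Alice) and a receiver (Bob) can obtain secrecy from a shared key, as in Shannon's cipher system [1]. They can also obtain it from noise in the channel to the eavesdropper (Eve), as shown by Wyner [2] and by Csiszár and Körner [3]. Yamamoto [4] measured secrecy by the distortion in Eve's estimate of the source. Cuff [5] strengthened that measure by disclosing past source symbols to Eve; see also [6].

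Schieler, Song, Cuff and Poor [7] studied causal disclosure over a wiretap channel. Their argument for their main result [7, Thm. 2] has four parts:

- a version of the code of [3] for nonuniform messages;
- a source code based on [5], whose output meets a near-uniformity condition;
- a lemma that turns weak secrecy into a distortion bound;
- an analysis of the time at which Eve learns the public message.

Only the third part is proved in full there. Song, Cuff and Poor [8] later obtained the bound, with an average distortion criterion for Bob, from superposition hybrid coding. That route uses a likelihood encoder, a superposition codebook with its channel decoder, and a superposition soft-covering lemma. They outline the one-layer proof and describe the two-layer proof as a modification of it.

The proof below needs one elementary lemma about a random function of a single random variable, followed by an averaging step. Both are proved here, and no coding theorem is invoked. All entropies are computed for i.i.d. sequences, so there is no codebook to analyze and no source-channel interface to check.

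The method is the random binning framework of Yassaee, Aref and Gohari [9], which has precursors in [10], [11]. Neither of our two lemmas is new. The division of time into two phases comes from [7], and the grouping of the variables into two layers appears in [8, Cor. 2]. Our contribution is to show that, with these choices, the whole theorem reduces to three entropy comparisons.

Section V is not needed for the main proof. It uses the same lemmas to achieve the upper bound of [7] when the source entropy is strictly below Bob's capacity. To our knowledge, that result is new.

## II. Problem Statement

Alphabets are finite and logarithms are base two. The source $S^n$ is i.i.d. with law $P_S$. Alice's input $X^n$ passes through a memoryless channel $P_{Y,Z|X}$, which delivers $Y^n$ to Bob and $Z^n$ to Eve.

**Definition 1.** A code of blocklength $n$ is a stochastic encoder $P_{X^n|S^n}$ together with a decoder $g:\mathcal Y^n\to\mathcal S^n$.

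Fix $\pi:\mathcal S\times\mathcal T\to[0,\infty)$, with maximum value $\bar\pi$. An eavesdropper who observes $E$ and the past of the source attains the distortion
$$
D(E)=\frac1n\sum_{i=1}^n\min_{t_i}\mathbb E\,\pi\big(S_i,t_i(S^{i-1},E)\big).
$$

**Definition 2.** A payoff $\Pi$ is achievable if some sequence of codes satisfies
$$
\mathbb P[g(Y^n)\ne S^n]\to0
\qquad\text{and}\qquad
\liminf_{n\to\infty}D(Z^n)\ge\Pi .
$$

As in [6], [8], we write $\liminf$ for the limit in [7]; it is a limit along a subsequence. By a diagonal argument, the set of achievable payoffs is closed.

Given $P_{U|S}$, put
$$
\Pi_{\max}=\min_t\mathbb E\,\pi(S,t),\qquad
\Pi_U=\min_{t(u)}\mathbb E\,\pi(S,t(U)).
$$
Conditioning on $(U,E)$ shows that, for every function $t$,
$$
\mathbb E\,\pi(S,t(E))\ge\Pi_U\quad\text{if } S-U-E \text{ is a Markov chain.}\tag{1}
$$
If $E$ is independent of $S$, taking $U$ constant gives the bound $\Pi_{\max}$.

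For random variables $A,B$ that depend on $n$, we use two terms.

- $A$ is *recoverable* from $B$ if some function of $B$ equals $A$ with probability tending to one.
- $A$ is *nearly independent* of $B$ if $\|P_{AB}-P_AP_B\|\to0$ in total variation.

By the triangle inequality, near independence holds as soon as $P_{AB}$ is within $o(1)$ of some product law. It passes from $B$ to anything computed from $B$ and fresh randomness. It also lets us replace $A$ by an independent copy at a cost of $o(1)$ in the expectation of any $[0,\bar\pi]$-valued function of $(A,B)$, uniformly over such functions.

## III. Lower Bound

Throughout, write $\Delta=I(W;Y|V)-I(W;Z|V)$.

**Theorem 1** ([7, Thm. 2]). *Fix $P_S$, $P_{Y,Z|X}$ and $\pi$. Suppose that some distribution $P_SP_{U|S}P_VP_{W|V}P_{X|W}P_{Y,Z|X}$ satisfies*
$$
I(S;U)<I(V;Y),\qquad H(S|U)<\Delta .
$$
*Then every $\Pi\le\alpha\Pi_{\max}+(1-\alpha)\Pi_U$ is achievable, where*
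$$
\alpha=\min\left\{1,\ \frac{[I(V;Y)-I(V;Z)]^+}{I(S;U)}\right\}.
$$

If $I(S;U)=0$, then $\Pi_U=\Pi_{\max}$, so $\alpha$ is immaterial and we set $\alpha=0$. The cap at one is not printed in [7], where $\alpha$ stands for a fraction of the block. Section IV shows that the cap is necessary and loses nothing.

### A. Random Binning

**Definition 3.** Let $A$ have a finite alphabet and let $R\ge0$. A *rate-$R$ hash* of $A$ is the pair $F=(\phi,\phi(A))$. Here $\phi$ is a uniformly random function from the alphabet of $A$ to $\{1,\dots,N\}$, with $N=\lceil2^{nR}\rceil$, drawn independently of everything else.

Part (a) below is the Slepian–Wolf theorem [12], with the binning proof of Cover [13]. Part (b) is a form of the leftover hash lemma [14].

**Lemma 1.** *Let $A,B$ have finite alphabets, let $F$ be a rate-$R$ hash of $A$, and put $\eta=-\frac1n\log P_{A|B}(A|B)$.*

*(a) If $\mathbb P[\eta>r]\to0$ for some $r<R$, then $A$ is recoverable from $(F,B)$.*

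*(b) If $\mathbb P[\eta<r]\to0$ for some $r>R$, then $F$ is nearly independent of $B$.*

*Proof.* (a) Given $B=b$, list the values $a$ with $P(a|b)\ge2^{-nr}$. There are at most $2^{nr}$ of them. Output a listed value with $\phi(a)=\phi(A)$, if there is one. Each wrong value passes this test with probability $1/N$, so the error probability is at most $\mathbb P[\eta>r]+2^{nr}/N\to0$.

(b) Fix $b$. Let $L=\{a:P(a|b)\le2^{-nr}\}$ and $\lambda=P(L|b)$. Over the choice of $\phi$, the mass
$$
q_j=\sum_{a\in L}P(a|b)\,1\{\phi(a)=j\}
$$
has mean $\lambda/N$ and variance at most $\sum_{a\in L}P(a|b)^2/N\le2^{-nr}/N$. Hence
$$
\begin{aligned}
\mathbb E_\phi\sum_{j=1}^N\Big|\mathbb P[\phi(A)=j\mid b,\phi]-\frac1N\Big|
&\le\sum_{j=1}^N\mathbb E_\phi\Big|q_j-\frac\lambda N\Big|+2(1-\lambda)\\
&\le\sqrt{N2^{-nr}}+2(1-\lambda).
\end{aligned}
$$
Averaging over $b$ gives $\sqrt{N2^{-nr}}+2\,\mathbb P[\eta<r]\to0$. So $P_{FB}$ is within $o(1)$ of a product law. ∎

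Suppose that $(A,B)$ consists of $O(n)$ independent pairs of letters, each having one of finitely many fixed laws, and that $\frac1nH(A|B)\to H$. Then $\eta\to H$ in probability by Chebyshev's inequality. In this case, **(a) applies when $R>H$, and (b) applies when $R<H$.**

### B. Source-Channel Code

The next lemma is the step in [9] that produces a code by conditioning.

**Lemma 2.** *For each $n$, let $C$ have a finite alphabet, and consider a joint law $P_{CS^nX^n}P_{Y^nZ^n|X^n}$ with the given source marginal and the given channel. Then $\Pi$ is achievable if*

*(i) $S^n$ is recoverable from $(C,Y^n)$;*

*(ii) $C$ is nearly independent of $S^n$;*

*(iii) $\liminf_n D(C,Z^n)\ge\Pi$.*

*Proof.* Each value $c$ defines a code. Its encoder is $P_{X^n|S^n,C=c}$, chosen arbitrarily where undefined, and its decoder is the one from (i) with $C=c$. Let $e(c)$ and $d(c)$ be the error probability and Eve's minimum distortion when this code is used on the i.i.d. source.

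Drawing the code from $P_C$, independently of the source, produces the law
$$
P_CP_{S^n}P_{X^n|S^nC}P_{Y^nZ^n|X^n}.
$$
By (ii), this is within $o(1)$ of the given law. Thus (i) gives $\varepsilon_n:=\mathbb E\,e(C)\to0$. Eve's best strategies against the individual codes together form one strategy with access to $C$, so (iii) gives $\liminf_n\mathbb E\,d(C)\ge\Pi$.

By Markov's inequality, the values with $e(c)>\sqrt{\varepsilon_n}$ have total probability at most $\sqrt{\varepsilon_n}$. For large $n$, some $c$ therefore satisfies both $e(c)\le\sqrt{\varepsilon_n}$ and $d(c)\ge\mathbb E\,d(C)-\bar\pi\sqrt{\varepsilon_n}$. ∎

### C. Proof of Theorem 1

If $\alpha>0$, fix $\beta\in(0,\alpha)$. If $\alpha=0$, put $\beta=0$ and disregard (4) and (7) below. Let $k=\lfloor\beta n\rfloor$. By closedness, it suffices to achieve $\beta\Pi_{\max}+(1-\beta)\Pi_U$.

Draw $(S_i,U_i,V_i,W_i,X_i,Y_i,Z_i)_{i=1}^n$ i.i.d. from the distribution in the theorem. Here $(S^n,U^n)$ is independent of the other five sequences. The channel input will be tied to the source only by the conditioning in Lemma 2. Put
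$$
\begin{aligned}
H_1&=H(U,V|Y)=H(U)+H(V|Y),\\
H_2&=H(S,W|U,V,Y)=H(S|U)+H(W|V,Y).
\end{aligned}
$$
The two hypotheses and the choice of $\beta$ give, respectively,
$$
H(U,V|S)=H_1+I(V;Y)-I(S;U)>H_1,\tag{2}
$$
$$
H(S,W|S,U,V,Z)=H_2+\Delta-H(S|U)>H_2,\tag{3}
$$
$$
\lim_n\tfrac1nH(U^n,V^n|S^k,Z^n)=H_1+I(V;Y)-I(V;Z)-\beta I(S;U)>H_1.\tag{4}
$$
To check the equalities, note that the left sides are $H(U|S)+H(V)$, then $H(W|V,Z)$, and then $H(U)-\beta I(S;U)+H(V|Z)$.

Choose $R_1>H_1$ below the left sides of (2) and (4), and $R_2>H_2$ below the left side of (3). Let
$$
F=\text{a rate-}R_1\text{ hash of }(U^n,V^n),\qquad
G=\text{a rate-}R_2\text{ hash of }(S^n,W^n).
$$
Lemma 1(b) turns (2)–(4) into
$$
F\text{ is nearly independent of }S^n,\tag{5}
$$
$$
G\text{ is nearly independent of }(S^n,U^n,V^n,Z^n),\text{ hence of }(F,S^n,Z^n),\tag{6}
$$
$$
F\text{ is nearly independent of }(S^k,Z^n).\tag{7}
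$$
We check the conditions of Lemma 2 for $C=(F,G)$.

- **(i)** By Lemma 1(a), $(U^n,V^n)$ is recoverable from $(F,Y^n)$. Then $(S^n,W^n)$ is recoverable from $(G,U^n,V^n,Y^n)$.

- **(ii)** By (6) and then (5), $P_{FGS^n}$ is within $o(1)$ of $P_FP_GP_{S^n}$.

- **(iii)** By (6), we may replace $G$ by an independent copy $\tilde G$. For every $i$,
$$
S_i-U_i-(F,\tilde G,Z^n,S^{i-1})
$$
is a Markov chain, because $F$ is computed from $(U^n,V^n)$ and fresh randomness. By (1), Eve's distortion at time $i$ is at least $\Pi_U-o(1)$. For $i\le k$, (7) lets us replace $F$ by an independent copy as well. Everything Eve sees is then independent of $S_i$, so her distortion is at least $\Pi_{\max}-o(1)$. The errors are uniform in $i$ and in her strategy, so
$$
D(C,Z^n)\ge\frac kn\,\Pi_{\max}+\Big(1-\frac kn\Big)\Pi_U-o(1).
$$

Since $k/n\to\beta$, Lemma 2 completes the proof. ∎

## IV. Example

This example shows why $\alpha$ must be capped. Let $S$ be a fair bit, let $\pi$ be Hamming distortion, and take $U=S$. Let $X$ consist of three fair bits, with $Y=X$ and $Z$ constant. Take $W=X$, and let $V$ be the first two bits of $X$.

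The hypotheses of Theorem 1 read $1<2$ and $0<1$. The uncapped ratio is $2$, while $\Pi_{\max}=1/2$ and $\Pi_U=0$. The uncapped formula would therefore promise payoff $1$.

No code has payoff above $\Pi_{\max}$, since Eve can always guess a constant. Whenever the ratio is at least one, Theorem 1 gives exactly $\Pi_{\max}$, which is optimal.

### Discussion of Theorem 1

Equation (4) explains the value of $\alpha$. In the i.i.d. experiment, Eve's uncertainty about $(U^n,V^n)$ initially exceeds Bob's by $n(I(V;Y)-I(V;Z))$ bits. Each disclosed source symbol removes $I(S;U)$ bits of this margin. While the margin remains positive, a hash just long enough for Bob is useless to her. The proof never has to show that she can decode anything afterward.

## V. Upper Bound

The converse stated in [7, Thm. 8] says that every achievable $\Pi$ satisfies
$$
H(S)\le I(W;Y),\qquad H(S|U)\le[\Delta]^+,\qquad \Pi\le\Pi_U\tag{8}
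$$
for some distribution of the form in Theorem 1. We do not reprove it, but we show that it can be met.

**Theorem 2.** *Suppose that $H(S)<\max_{P_X}I(X;Y)$. If (8) holds for some distribution $P_SP_{U|S}P_VP_{W|V}P_{X|W}P_{Y,Z|X}$, then $\Pi$ is achievable.*

The idea is to send $U$ one block early, so that the description of the next block serves as randomization for the current one. Using one message to protect another is familiar from [3], [15], and chaining blocks is a standard device (see, e.g., [16]).

*Proof.* **Reduction to strict inequalities.** If $\Delta\le0$, then $H(S|U)=0$ and $\Pi_U=\mathbb E\min_t\pi(S,t)$. Every code forces this distortion, and reliable codes exist by Shannon's source-channel theorem, since $H(S)$ is below capacity.

Now let $\Delta>0$ and $0<\gamma<1/2$. With probability $\gamma$, switch to a capacity-achieving input with $V=W=X$, recording the switch in both $V$ and $W$. This makes $I(W;Y)>H(S)$ and multiplies $\Delta$ by $1-\gamma$. Independently, with probability $2\gamma$, replace $U$ by $S$, recording this switch in $U$. This multiplies $H(S|U)$ by $1-2\gamma$ and retains at least that fraction of $\Pi_U$. By closedness, we may therefore assume $H(S)<I(W;Y)$ and $H(S|U)<\Delta$.

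**Construction.** Put $\sigma=1/m$ and $\tau=1/(m+1)$. Fix $m$ large and $\delta>0$ small, so that
$$
3\delta<\min\{\tau I(W;Y)-\sigma H(S),\ \tau\Delta-\sigma H(S|U)\}.\tag{9}
$$
Take the i.i.d. sequences of Section III-C. Cut $(S^n,U^n)$ into consecutive blocks $(\mathbf S_j,\mathbf U_j)$, $1\le j\le m$, of length $\sigma n+O(1)$. Cut the other sequences into blocks indexed by $0\le j\le m$, of length $\tau n+O(1)$. Let $\mathbf S_0,\mathbf U_0$ be empty, and let $\mathbf U_{m+1}$ be an extra independent i.i.d. $P_U$ block of length $\lfloor\sigma n\rfloor$.

For $0\le j\le m$, let $F_j$ be a rate-$R_1$ hash of $\mathbf V_j$, and let $G_j$ be a rate-$R_2$ hash of $A_j=(\mathbf V_j,\mathbf W_j,\mathbf S_j,\mathbf U_{j+1})$, where
$$
R_1=\tau H(V|Y)+\delta,\qquad R_2=\tau H(W|V,Y)+\sigma H(S,U)+\delta .
$$
We apply Lemma 2 with $C=(F_j,G_j)_{j=0}^m$.

**(i)** For $j=0,\dots,m$ in turn, Lemma 1(a) recovers $\mathbf V_j$ from $(F_j,\mathbf Y_j)$, and then $A_j$ from $(G_j,\mathbf V_j,\mathbf Y_j,\mathbf U_j)$. For $j\ge1$, the block $\mathbf U_j$ is already known from $A_{j-1}$.

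**(ii)** The variable $-\frac1n\log P(A_j|S^n)$ converges in probability to a constant that is at least $\tau H(V,W)+\sigma H(U|S)$. By (9), this exceeds $R_1+R_2+\delta$. Writing $F_j=(\phi,J)$, we have
$$
P(A_j|S^n,F_j)=\frac{P(A_j|S^n)}{P(J|S^n,\phi)}.
$$
The denominator is below $2^{-n(R_1+\delta)}$ with probability at most $\lceil2^{nR_1}\rceil2^{-n(R_1+\delta)}\to0$. By Lemma 1(b), $G_j$ is therefore nearly independent of $(S^n,F_j)$.

Since $F_j$ is independent of $S^n$, each pair $(F_j,G_j)$ is nearly independent of $S^n$. These $m+1$ pairs are conditionally independent given $S^n$. Total variation is subadditive over products, so $C$ is nearly independent of $S^n$.

**(iii)** Let $B_j=(V^n,Z^n,\mathbf S_{\le j},\mathbf U_{\le j},\mathbf W_{<j})$. By (9),
$$
\tfrac1nH(A_j|B_j)\to\tau H(W|V,Z)+\sigma H(U)>R_2 .
$$
So $G_j$ is nearly independent of $B_j$. As $B_j$ contains $V^n$ and $A_0,\dots,A_{j-1}$, the hash $G_j$ is also nearly independent of $(B_j,F_0,\dots,F_m,G_0,\dots,G_{j-1})$.

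Consider a time $i$ in source block $\ell$. Replace $G_m,G_{m-1},\dots,G_\ell$, in that order, by independent copies. Since $B_j$ contains $B_\ell$ for $j\ge\ell$, this changes the law of $(C,B_\ell)$, and hence of $(C,Z^n,S^i)$, by $o(1)$.

Eve's observations are now computed from $(S^{i-1},U^n,V^n,W^n,Z^n)$ and independent randomness. Given $U_i$, they are independent of $S_i$. By (1), her distortion is at least $\Pi_U-o(1)$, uniformly in $i$. Lemma 2 completes the proof. ∎

## VI. Conclusion

The main lower bound of [7] follows from two hashes, whose rates are set by Bob's uncertainty, and the three comparisons (2)–(4). Staggering the hashes across blocks achieves the upper bound of [7] whenever $H(S)$ is strictly below Bob's capacity. We make no claim about that upper bound when $H(S)$ equals the capacity.
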